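# The Lyapunov Spectrum of Material Deformation in a Navier–Stokes Flow Stirred at All Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-ordered exponential of the velocity gradient along a particle trajectory is studied for the three-dimensional periodic Navier–Stokes equation with ordinary viscosity $\nu$. The force is Gaussian, homogeneous and white in time. Its spectrum has a bounded logarithmic moment and a power-law lower bound, which puts a fraction of order $\kappa$ of the power at the Kolmogorov scale. For the stationary weak solutions obtained by removing a cutoff of the nonlinearity, the Lyapunov spectrum is proved to be almost surely simple. The mean of each gap lies between $c\kappa/\tau$ and $1/\tau$, where $\tau$ is the Kolmogorov time and $c$ does not depend on the Reynolds number.

For fixed $\kappa$ this is the stretching law predicted by Batchelor. For an explicit rough force that does not depend on $\nu$, the gaps grow as $\nu^{-1/2}$ up to a power of $|\ln\nu|$. Forces confined to large scales are not covered.

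*Keywords:* Lyapunov exponents, T-exponential, Navier–Stokes equation, relative entropy, turbulence

## 1. Introduction

The deformation of a small fluid element is the T-exponential of the velocity gradient along its path. The Lyapunov exponents $\lambda_1\ge\lambda_2\ge\lambda_3$ of this matrix govern the stretching of material lines, scalar gradients and magnetic fields. Batchelor [1] argued that in turbulence the stretching is exponential, with a rate of order $1/\tau=(\varepsilon/\nu)^{1/2}$, where $\varepsilon$ is the injected power per unit mass. An upper bound of this order follows from the energy balance. A lower bound is harder, because strain acting at different times may cancel.

Much is known when the statistics of the gradient is prescribed. Il'yn, Sirota and Zybin [2] used the Iwasawa decomposition to relate the exponents of an isotropic non-Gaussian process to its cumulant function; see also [3, 4]. Quantitative lower bounds have been proved for matrix products with independent noise [5] and for finite-dimensional diffusions [6, 7]. For the fluid equations themselves, Bedrossian, Blumenthal and Punshon-Smith [8] proved $\lambda_1>0$ for the stochastic Navier–Stokes equation in two dimensions and for its hyperviscous version in three. More degenerate two-dimensional forces were treated in [9, 10, 11]. These results for fluids are qualitative and concern a fixed viscosity. We know of no earlier lower bound that grows with the Reynolds number.

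At large Reynolds number, however, the statistics of the gradient is unknown, and in three dimensions only weak solutions are available. In this paper we prove, without any statistical hypothesis on the velocity, that

$$c\,\kappa/\tau\le \mathbb E(\lambda_s-\lambda_{s+1})\le 1/\tau,\qquad s=1,2. \tag{1}$$

The force must act at all scales, in the sense of conditions (5) and (6) below, and $\kappa$ measures its share at the Kolmogorov scale. The solutions are the stationary weak solutions defined in Section 2. The full statement is the Theorem of Section 9.

The starting point is the change of variables of [2], in which the stretching can be altered without altering the rotation. We realize such an alteration inside the Navier–Stokes equation. The perturbation of the velocity is confined exactly to a small ball around the particle, so possible singularities elsewhere play no role. It lowers the stretching by an amount linear in its amplitude, at an entropy cost quadratic in the amplitude. An exact identity shows that this is possible only if the unperturbed stretching is large. The use of entropy to bound exponents goes back to Furstenberg and Baxendale [12, 13] and, for individual gaps, to [14, 5].

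## 2. T-exponential of the velocity gradient

On $\mathbb T^3=(\mathbb R/2\pi\mathbb Z)^3$ consider

$$du+\big(\mathcal P(u\cdot\nabla u)-\nu\Delta u\big)dt=dW, \tag{2}$$

where $\mathcal P$ projects onto divergence-free fields of zero mean and $u=\mathcal Pu$. The Wiener process $W$ has covariance

$$\mathbb E\,W_i(t,x)W_j(t,x')=t\sum_{k\ne0}D_k\Big(\delta_{ij}-\frac{k_ik_j}{|k|^2}\Big)e^{ik\cdot(x-x')},\qquad D_k=D_{-k}. \tag{3}$$

The injected power and the Kolmogorov length and time are

$$\varepsilon=\sum_kD_k,\qquad \eta=(\nu^3/\varepsilon)^{1/4},\qquad \tau=(\nu/\varepsilon)^{1/2}. \tag{4}$$

We assume that $\eta\le1$ and that, for some $K$, some integer $m\ge2$ and some $\kappa\in(0,1]$,

$$\sum_kD_k\ln^6(2+\eta|k|)\le K\varepsilon, \tag{5}$$

$$D_k\ge\kappa\,\varepsilon\,\eta^3(1+\eta|k|)^{-2m}\quad\text{for all }k\neq0. \tag{6}$$

Unless stated otherwise, the constants $c,C$ depend only on $K$ and $m$. Matrices carry the Frobenius norm, and a bar denotes the average over the torus.

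We construct solutions by cutting off the nonlinearity with a scalar factor, as in [15]. It will be important that our factor depends only on the maximum of the vorticity:

$$du+\big(\vartheta\,\mathcal P(u\cdot\nabla u)-\nu\Delta u\big)dt=dW,\qquad \dot X=\vartheta\,u(t,X),\qquad \vartheta=\frac{M}{\max(M,\|\operatorname{curl}u\|_\infty)}. \tag{7}$$

This system is globally well posed, with $u$ of class $C^1$ in space (Section 4). Start the fluid from rest at time $-T_M$, with $T_M$ uniform on $[M,2M]$, and start the particle at a uniform point. Take $T_M$, this point and the two-sided process $W$ independent. Call the solution $(u^M,X^M)$.

The flow preserves volume, so $X^M_t$ is uniform and independent of $u^M$. Itô's formula gives

$$\tfrac12\partial_t\,\mathbb E\overline{|u|^2}+\nu\,\mathbb E\overline{|\nabla u|^2}=\varepsilon,$$

and hence $\mathbb E\overline{|u|^2}\le\varepsilon/\nu$. Averaging over $T_M$, we get

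$$\mathbb E\overline{|\nabla u^M(t)|^2}\le\tau^{-2}\Big(1+\frac1{2\nu M}\Big),\qquad t\ge-M. \tag{8}$$

By a *limit solution* we mean any limit in law of $(u^M,X^M,W)$, $t\ge0$, along a sequence $M\to\infty$. Section 8 shows that limit solutions exist. It also shows that $u$ is then a stationary martingale solution of (2), of the kind introduced in [16], and that $X$ is the trajectory of a uniformly chosen fluid particle.

The deformation matrix is the T-exponential defined by

$$\partial_tQ(t,t_0)=A(t)Q(t,t_0),\qquad Q(t_0,t_0)=1,\qquad A_{ij}(t)=\partial_ju_i(t,X_t). \tag{9}$$

We use the same definition for $u^M$, with no factor $\vartheta$. Since $A$ is traceless, $\det Q=1$. Let $\sigma_1\ge\sigma_2\ge\sigma_3$ denote singular values. For a limit solution $A$ is stationary and square integrable, so by Kingman's theorem the limits

$$\lambda_s=\lim_{t\to\infty}t^{-1}\ln\sigma_s\big(Q(t,0)\big) \tag{10}$$

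exist almost surely and in the mean. They may be random.

## 3. Change of variables

Let $\det Q=1$ and choose an initial frame $R_0\in SO(3)$. As in [2], up to transposition, make the Iwasawa decomposition

$$QR_0=R\,d\,z,\qquad \xi=\ln(d_s/d_{s+1}). \tag{11}$$

Here $R\in SO(3)$, $d$ is positive diagonal, and $z$ is upper triangular with unit diagonal. The index $s\in\{1,2\}$ is fixed from now on. We need three properties of $\xi$.

First, with $dR_0$ the normalized Haar measure,

$$\int e^{-\xi}\,dR_0=1. \tag{12}$$

This is one of the integrals of motion of [4], and it reflects the Weyl symmetry of spherical functions. To prove it, multiply $R_0$ on the right by a rotation in the plane $(s,s+1)$. Let $b$ be the corresponding $2\times2$ block of $dz$, and let $e$ be the first column of the rotation. Then $e^{-\xi}$ becomes $\det b/|be|^2$. This is the derivative of the circle diffeomorphism $e\mapsto be/|be|$, so its mean is 1.

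Second,

$$\int\xi\,dR_0\le\ln\frac{\sigma_s}{\sigma_{s+1}}(Q)+1. \tag{13}$$

Indeed, $d_1=|QR_0e_1|$ and $d_1d_2=|Q^{-T}R_0e_3|$. A coordinate of a random unit vector is uniform on $[-1,1]$. Hence the means of $\ln d_1$ and $\ln(d_1d_2)$ lie below $\ln\sigma_1$ and $\ln(\sigma_1\sigma_2)$, each by at most 1. It remains to note that $\xi=2\ln d_1-\ln(d_1d_2)$ for $s=1$, and $\xi=2\ln(d_1d_2)-\ln d_1$ for $s=2$.

Third, put $E_s=e_se_s^T-e_{s+1}e_{s+1}^T$. The replacement

$$Q\mapsto Qe^L,\qquad L=-\alpha R_0E_sR_0^T, \tag{14}$$

multiplies $dz$ on the right by $e^{-\alpha E_s}$. It leaves the final frame $R$ unchanged and lowers $\xi$ by $2\alpha$.

Now let $Q$ be a function of some noise. Let $P$ be a joint law of $R_0$ and the noise under which $R_0$ is Haar distributed and independent of the noise. For any other law $\tilde P$ with integrable $\xi$, the variational inequality for the relative entropy and (12) give

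$$-\tilde{\mathbb E}\,\xi\le\operatorname{Ent}(\tilde P|P)+\ln\mathbb Ee^{-\xi}=\operatorname{Ent}(\tilde P|P). \tag{15}$$

Our task is to produce (14) by a small change of the force.

## 4. The comoving frame

Fix $\mu\in(0,1/4]$. In Sections 4–7 the unit of length is $\ell=\mu\eta$ and the unit of time is $\ell^2/\nu=\mu^2\tau$. The viscosity becomes 1 and the torus has side $2\pi/\ell$. The coefficient $D_k$ becomes $\mu^4D_k/\varepsilon$, attached to the wave vector $\ell k$.

We omit the index $M$. We take $M$ so large that the rescaled cutoff level exceeds 1 and, by (8) and (5),

$$\mathbb E\overline{|\nabla u(t)|^2}\le2\mu^4\quad(t\ge-2),\qquad \sum_kD_k\ln^6(2+|k|)\le K\mu^4. \tag{16}$$

Condition (6) gives $D_k\ge\kappa\mu^{2m+1}\ell^3(1+|k|)^{-2m}$. The Cameron–Martin norm of a force $h$ therefore satisfies

$$\|\mathcal Ph\|_W^2:=\sum_k\frac{|\widehat{\mathcal Ph}_k|^2}{D_k}\le C\kappa^{-1}\mu^{-2m-1}\|h\|_{H^m}^2. \tag{17}$$

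Sobolev norms are not divided by the volume. Thus the size of the torus has disappeared from (16) and (17).

Put $U(t,x)=u(t,X_t+x)$ and $v=U-U(t,0)$. Then

$$dU+\big(\vartheta\,\mathcal P(v\cdot\nabla v)-\Delta U\big)dt=d\mathcal W, \tag{18}$$

where $\mathcal W$ has Fourier coefficients $\int e^{ik\cdot X_t}d\hat W_k$. By Lévy's characterization, $\mathcal W$ is a Wiener process with the same covariance as $W$. This holds relative to the filtration $\mathcal F_t$ generated by $T_M$, the initial point and the past increments of $W$.

**Function spaces.** The force may be less than Hölder continuous, so we use logarithmic norms. With $\Delta_j$, $j\ge0$, the Littlewood–Paley blocks [17], let

$$\|f\|_{\mathcal B^a}=\sup_j2^{aj}(1+j)^2\|\Delta_jf\|_\infty,\qquad a=0,1.$$

On a ball $B_r=\{|x|<r\}$ we take the infimum over extensions. In mixed norms such as $L^2\mathcal B^0$, the first symbol refers to time.

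Bounded subsets of $\mathcal B^0$ are uniformly bounded and equicontinuous, and $\|f\|_{\mathcal B^1}\asymp\|f\|_\infty+\|\nabla f\|_{\mathcal B^0}$. Also,

$$\|f\|_{\mathcal B^0}\le C\|f\|_\infty+C\sup_{0<|x-x'|\le1}|f(x)-f(x')|\ln^2\big(2+|x-x'|^{-1}\big). \tag{19}$$

Bony's decomposition shows that $\mathcal B^0$ is an algebra, since $\sum_{i\ge j}(1+i)^{-4}\le C(1+j)^{-2}$. Smooth Fourier multipliers of order zero are bounded on it. Subtracting from a divergence-free $v$ the Biot–Savart field of its localized curl leaves a harmonic field, so

$$\|v\|_{\mathcal B^1(B_1)}\le C\|\operatorname{curl}v\|_{\mathcal B^0(B_2)}+C\|v\|_{L^2(B_2)}. \tag{20}$$

If $(\partial_t-\Delta)g=f$ with zero initial data, on a time interval of length at most 2, then

$$\|g\|_{L^\infty\mathcal B^1}+\|\partial_tg\|_{L^2L^\infty}\le C\|f\|_{L^2\mathcal B^0}. \tag{21}$$

Both bounds follow by Young's inequality in time from

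$$\|\Delta_jg(t)\|_\infty\le C\int^te^{-c4^j(t-t')}\|\Delta_jf(t')\|_\infty\,dt'.$$

**The noise.** Let $Z(t)=\int_{t_0}^te^{(t-t')\Delta}d\mathcal W(t')$ for $t_0\le t\le t_0+2$. Take two points at parabolic distance $r=(|x-x'|^2+|t-t'|)^{1/2}$. The increment of $\nabla Z$ between them has variance at most

$$C\sum_kD_k\min(1,|k|^2r^2)\le C\mu^4\ln^{-6}(2+1/r).$$

By Dudley's entropy bound, the largest increment over distances at most $r$ in $[t_0,t_0+2]\times B_9$ has root mean square at most $C\mu^2\ln^{-5/2}(2+1/r)$. Sum over $r=\exp(-2^i)$ and use (19) and $Z(t_0)=0$. We obtain

$$\mathbb E\|\nabla Z\|^2_{L^\infty\mathcal B^0(B_8)}\le C\mu^4. \tag{22}$$

**Well-posedness.** The nonlinear terms of (7) and (18) are locally Lipschitz maps from $\mathcal B^1$ to $\mathcal B^0$. They grow at most linearly, because $\vartheta\|u\|_{\mathcal B^0}$ is bounded by a constant depending on $M$ and the torus. The heat semigroup maps $\mathcal B^0$ to $\mathcal B^1$ with norm $O(1+t^{-1/2})$.

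Picard iteration and Gronwall's lemma thus give a unique global mild solution, locally bounded in $\mathcal B^1$ and continuous with values in $C^1$. In particular, $U$ is a deterministic causal function of $U(t_0)$ and $Z$.

## 5. Local regularity

We show that, with high probability, the flow is regular in the unit ball around the particle. Rescaling along trajectories is due to Vasseur [18], and a criterion without pressure is proved in [19]. We need a version that allows the factor $\vartheta$ and a rough force. The proof uses the receding Lipschitz weight of Tao [20].

**Lemma 1.** *Let $v,\nabla v,\zeta$ be continuous on $[-1,1]\times\bar B_8$, with $\operatorname{div}v=0$ and $v\in L^\infty\mathcal B^1(B_8)$. Put $\omega=\operatorname{curl}v$ and $\Omega=\omega-\zeta$. Suppose that*

$$(\partial_t-\Delta)\Omega_i=\vartheta(t)\,\partial_j(\omega_jv_i-v_j\omega_i),\qquad0\le\vartheta\le1, \tag{23}$$

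$$\|v\|_{L^2H^1(B_8)}+\|\zeta\|_{L^\infty\mathcal B^0(B_8)}\le\delta. \tag{24}$$

*If $\delta$ is smaller than an absolute constant, then*

$$\|\omega\|_{L^\infty(0,1;\mathcal B^0(B_2))}+\|v\|_{L^2(0,1;\mathcal B^1(B_1))}\le C\delta. \tag{25}$$

*Proof. Step 1: weighted inequalities.* Put $y(t)=\|v(t)\|^2_{H^1(B_8)}+\delta^2$, so that $\int y\,dt\le3\delta^2$. For $a\in[6,7]$ and a large constant $C_0$, define

$$r(t)=a-C_0\int_{-1}^ty\,dt',\qquad\rho=(r(t)-|x|)_+ .$$

For small $\delta$ we have $r\ge5$. With volume integrals taken over $B_{r(t)}$, let

$$I=\tfrac12\int\rho|\Omega|^2,\qquad Y=\int\rho|\nabla\Omega|^2,\qquad S=\int|\Omega|^2,\qquad\Gamma=\int_{\partial B_r}|\Omega|^2.$$

Note that $I+S\le Cy$. We claim that

$$\Big(\int\rho|\Omega|^4\Big)^{1/2}+\|\Omega\|_{L^3(B_r)}^2\le C(Y+I),\qquad\int\rho^{-1/2}|\Omega|^2\le CS^{1/2}(Y+I)^{1/2}. \tag{26}$$

Near the boundary, regard $\rho$ as the polar radius in a plane. The bound on the first term is then the four-dimensional embedding $H^1\subset L^4$. In the interior it is the usual Sobolev inequality.

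For $\beta>-1$, integration by parts against the field $x\rho^{\beta+1}$ gives

$$\int\rho^\beta|g|\le C_\beta\int\rho^{\beta+1}(|\nabla g|+|g|).$$

The other two bounds follow by the Cauchy–Schwarz inequality, with $(\beta,g)=(0,|\Omega|^3)$ and $(\beta,g)=(-\frac12,|\Omega|^2)$.

*Step 2: enstrophy.* The right side of (23) is the divergence of a bounded field. Hence $\Omega\in L^2H^1_{\rm loc}$, and we may test (23) with $\rho\Omega$. Using $\operatorname{div}v=\operatorname{div}\omega=0$, we get

$$\dot I+Y+\tfrac12C_0\,yS\le\tfrac12\Gamma+\tfrac12\int|\Omega|^2|v|+\int\rho|\Omega|^2|\nabla v|+C\delta y^{1/2}(S+Y)^{1/2}. \tag{27}$$

The last term collects the contributions of $\zeta$. By (26),

$$\int|\Omega|^2|v|\le\|v\|_{L^6}\|\Omega\|_{L^2}\|\Omega\|_{L^3}\le C(yS)^{1/2}(Y+I)^{1/2}.$$

For the stretching term, let $v_1=\operatorname{curl}(-\Delta)^{-1}(\omega1_{B_r})$ on $\mathbb R^3$. The field $v-v_1$ is harmonic in $B_r$, and its gradient has $L^2$ norm at most $Cy^{1/2}$ there. So $|\nabla(v-v_1)|\le C\rho^{-3/2}y^{1/2}$. By (26), this part also contributes at most $C(yS)^{1/2}(Y+I)^{1/2}$.

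The weight $\big||x|-r\big|$ belongs to the Muckenhoupt class $A_3$, and Calderón–Zygmund operators are bounded on $L^3$ with any such weight [21]. Thus $\int\rho|\nabla v_1|^3\le C\int\rho|\omega|^3$, and

$$\int\rho|\Omega|^2|\nabla v_1|\le C\int\rho|\Omega|^3+C\delta^3\le CI^{1/2}(Y+I)+Cy.$$

None of these constants depends on $C_0$. Apply Young's inequality and fix $C_0$ so that the multiples of $yS$ are absorbed on the left of (27). As long as $I$ stays below a small absolute constant,

$$\dot I+\tfrac12Y\le\tfrac12\Gamma+Cy.$$

Since $\int_6^7\Gamma\,da\le Cy$, we can choose $a$ with $\int\Gamma\,dt\le C\delta^2$. There is also a time in $[-1,-\frac12]$ at which $y\le6\delta^2$. Starting from that time, continuity gives $I+\int Y\,dt\le C\delta^2$.

So the norm of $\Omega$ in $L^\infty L^2\cap L^2H^1$ on $[-\frac12,1]\times B_4$ is at most $C\delta$. Put $q=10/3$. Interpolation, the interior div–curl estimate in $L^6$ and Morrey's inequality give, on this time interval,

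$$\|\Omega\|_{L^qL^q(B_4)}+\|v\|_{L^2C^{1/2}(B_3)}\le C\delta.$$

*Step 3: pointwise bounds.* Let $\phi$ be a smooth cutoff supported in $\{t>-\frac12\}\times B_3$ and equal to 1 on $[-\frac14,1]\times B_{5/2}$. Testing (23) with $\phi^2|\Omega|^{q-2}\Omega$ gives

$$\frac d{dt}\int\phi^2|\Omega|^q\le C\int_{B_3}|\Omega|^q+C\|v\|^2_{L^\infty(B_3)}\Big(\int\phi^2|\Omega|^q+\delta^q\Big).$$

By Gronwall's lemma, $\|\Omega(t)\|_{L^q(B_{5/2})}\le C\delta$ for $t\ge-\frac14$.

Take a second cutoff $\phi'$, supported where $\phi=1$ and equal to 1 on $[0,1]\times B_2$. Then $g=\phi'\Omega$ satisfies

$$(\partial_t-\Delta)g=\operatorname{div}(F_1+F_2)+F_3,$$

with $(F_1)_{ij}=\vartheta\phi'(\omega_jv_i-v_j\omega_i)$ and $(F_2)_{ij}=-2\Omega_i\partial_j\phi'$. The term $F_3$ contains the other derivatives of $\phi'$. We have

$$\|F_1\|_{L^2\mathcal B^0}\le C\delta\big(\|g\|_{L^\infty\mathcal B^0}+\delta\big),\qquad\|F_2\|_{L^\infty L^q}+\|F_3\|_{L^2L^q}\le C\delta.$$

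By Bernstein's inequality, $F_2$ and $F_3$ contribute at most $C\delta\,2^{j(3/q-1)}=C\delta\,2^{-j/10}$ to $\|\Delta_jg\|_\infty$. For $F_1$ we use (21). Altogether,

$$\|g\|_{L^\infty\mathcal B^0}\le C\delta\|g\|_{L^\infty\mathcal B^0}+C\delta.$$

This norm is finite by assumption, so it is at most $C\delta$. Together with (20), this proves (25). ∎

The curl of (18) is (23) with $\zeta=\operatorname{curl}Z$. Since $X_t$ is uniform and independent of $u$, (16) gives $\mathbb E|\nabla v(t,x)|^2\le2\mu^4$ and $\mathbb E|v(t,x)|^2\le2\mu^4|x|^2$. With (22) and Chebyshev's inequality, for every integer $j\ge0$,

$$\mathbb P\big\{\text{(24) fails on }[j-1,j+1]\big\}\le C\mu^4/\delta^2. \tag{28}$$

## 6. Local change of the deformation

We now produce (14) by a perturbation $w$ of the velocity. We cannot simply choose a smooth $w$ and read off the force from the equation. That force would contain $w\cdot\nabla v$, which is too rough for (17). Instead we remove the rough part by corrections of shrinking range, in the spirit of the iterative control method of [22].

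Write $Q[v](t)$ for the T-exponential of $\nabla v(t,0)$ started at time 0, and put

$$\mathcal N(w)=\vartheta\,(v\cdot\nabla w+w\cdot\nabla v+w\cdot\nabla w).$$

**Lemma 2.** *There is $\delta_0\in(0,\frac12]$, depending only on $m$, with the following property. Let $\vartheta:[0,1]\to[0,1]$ be measurable. Let $\operatorname{div}v=0$ and $\|v\|_{L^2(0,1;\mathcal B^1(B_1))}\le\delta_0$. Let $L$ be traceless with $|L|\le\delta_0$. Then there are $w,h,\pi$, supported in $[0,1]\times B_1$, such that*

$$(\partial_t-\Delta)w+\mathcal N(w)=h+\nabla\pi,\qquad\operatorname{div}w=0,\qquad w|_{t=0}=w|_{t=1}=0,\qquad w|_{x=0}=0, \tag{29}$$

$$Q[v+w](1)=Q[v](1)\,e^L,\qquad\|w\|_{L^\infty\mathcal B^1}+\|h\|_{L^2C^m}\le C|L|. \tag{30}$$

*Up to any time $t$, the fields $w$ and $h$ depend only on $L$ and on $v,\vartheta$ up to that time.*

*Proof. Step 1: an approximate inverse of short range.* Let $\phi(t,x)$ be smooth, supported in $\{|t|<1,\ |x|<\frac12\}$, and equal to 1 near the origin. For $0<r\le1$, truncate the heat kernel $G$ and the Newton kernel:

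$$G_r=\phi(t/r^2,x/r)\,G,\qquad V_r=\frac{\phi(0,x/r)}{4\pi|x|}.$$

With $\boldsymbol\delta$ the Dirac mass, $(\partial_t-\Delta)G_r=\boldsymbol\delta-\psi_r$ and $-\Delta V_r=\boldsymbol\delta-\varphi_r$. Here $\psi_r$ and $\varphi_r$ are $L^1$-preserving rescalings of fixed smooth functions with compact support. Both $G_r$ and $\psi_r$ vanish for $t<0$. Define

$$\mathcal P_rf=\operatorname{curl}\operatorname{curl}V_r*f,\qquad\mathcal K_rf=G_r*\mathcal P_rf,\qquad\mathcal S_rf=\varphi_r*f+\psi_r*\mathcal P_rf.$$

These operators are causal. They enlarge supports by at most $r$ in space and $r^2$ in time. The field $\mathcal K_rf$ is divergence free, and

$$(\partial_t-\Delta)\mathcal K_rf=\mathcal P_rf-\psi_r*\mathcal P_rf=f-\mathcal S_rf+\nabla\operatorname{div}V_r*f. \tag{31}$$

The symbol of $\mathcal P_r$ is a fixed smooth symbol of order zero, evaluated at $rk$. So $\mathcal P_r$ is bounded on $\mathcal B^0$ uniformly in $r$. From (21) and $\|\nabla G_r\|_{L^1}\le Cr$ we obtain

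$$\|\mathcal K_rf\|_{L^\infty\mathcal B^1}+\|\partial_t\mathcal K_rf\|_{L^2L^\infty}+r^{-1}\|\nabla\mathcal K_rf\|_{L^2L^\infty}+r^m\|\mathcal S_rf\|_{L^2C^m}\le C\|f\|_{L^2\mathcal B^0}. \tag{32}$$

For a vector $b$ and a traceless matrix $\Xi$, let

$$\Pi[b,\Xi]=\operatorname{curl}\Big(\phi(0,x)\big(\tfrac12b+\tfrac13\Xi x\big)\times x\Big).$$

This smooth divergence-free field is supported in $B_{1/2}$ and equals $b+\Xi x$ near the origin.

*Step 2: the iteration.* Put $t_n=1-2^{-n}$ and $r_n=2^{-n-2}$, so that $t_{n+1}=t_n+2r_n$. Let $\beta_n(t)$ rise smoothly from 0 to 1 on $[t_n+r_n,t_{n+1}]$, with $|\dot\beta_n|\le C/r_n$ and $|\ddot\beta_n|\le C/r_n^2$. Write $Q=Q[v]$ and set $w_{-2}=w_{-1}=0$. For $n\ge0$ define in turn

$$f_n=\mathcal N(w_{n-1})-\mathcal N(w_{n-2}),\qquad g_n=-\mathcal K_{r_n}f_n,$$

$$\Gamma_n=\big(Q^{-1}\,Q[v+w_{n-1}+g_n]\big)(t_n+r_n),\qquad L_n=\log\big(e^L\Gamma_n^{-1}\big),$$

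$$\Xi_n=\dot\beta_n\,QL_nQ^{-1},\qquad w_n=w_{n-1}+g_n+\Pi[-g_n(t,0),\Xi_n].$$

Step 3 shows that $e^L\Gamma_n^{-1}$ is close to the identity. Its determinant is 1, so its principal logarithm $L_n$ is traceless.

By induction, $w_n$ vanishes at $t=0$, for $t\ge t_{n+1}$, and at $x=0$. It is supported in $|x|\le\frac12+r_1+\dots+r_n\le\frac34$. The construction is causal, because $L_n$ is determined before $\beta_n$ starts to rise.

For $t\ge t_n+r_n$ the field $w_{n-1}+g_n$ vanishes. Differentiation shows that for these times

$$Q[v+w_n]=Q\,e^{\beta_nL_n}\Gamma_n.$$

Hence $Q[v+w_n](1)=Q(1)e^L$ for every $n\ge0$.

*Step 3: convergence.* Put $a_0=|L|$ and $a_n=\|f_n\|_{L^2\mathcal B^0}$ for $n\ge1$. We show by induction that $a_n\le2^{-(m+1)n}|L|$ and $\|w_n-w_{n-1}\|_{L^\infty\mathcal B^1}\le Ca_n$. These bounds keep all the fields of size $O(\delta_0)$.

For $n=0$ we have $f_0=0$ and $L_0=L$. For $n\ge1$, the matrix $\Gamma_n$ would equal $e^L$ if $g_n$ were zero. So Gronwall's lemma and (32) give

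$$|L_n|\le C\int_0^1|\nabla g_n(t,0)|\,dt\le Cr_na_n.$$

In both cases $\sup_t|\Xi_n|\le Ca_n$, and therefore $\|w_n-w_{n-1}\|_{L^\infty\mathcal B^1}\le Ca_n$. Since $\dot Q\in L^2$, we also have $\|\dot\Xi_n\|_{L^2}\le Ca_n/r_n$. The algebra property gives $a_{n+1}\le C\delta_0a_n$. The induction closes if $C\delta_0\le2^{-m-1}$.

By (31),

$$(\partial_t-\Delta)(w_n-w_{n-1})+f_n=h_n+\nabla\pi_n,$$

where $\pi_n=-\operatorname{div}V_{r_n}*f_n$ and

$$h_n=\mathcal S_{r_n}f_n+(\partial_t-\Delta)\Pi[-g_n(t,0),\Xi_n].$$

By (32), $\|h_n\|_{L^2C^m}\le Cr_n^{-m}a_n\le C2^{-n}|L|$. So $w_n$ converges to a field $w$, and $\sum f_n=\mathcal N(w)$. Summing over $n$ gives (29) and (30). ∎

## 7. Entropy of the change

Consider (18) on one unit interval, called $[0,1]$. Fix the initial field and a frame $R_0$, and let $Z$ start at time 0. The quantity

$$\Theta(t)=\sup_{t'\le t}\|\omega(t')\|_{L^\infty(B_1)}+\|v\|_{L^2(0,t;\mathcal B^1(B_1))}$$

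is continuous and nondecreasing. Let $t_*$ be the first time at which $\Theta\ge\delta_0$, with $t_*=1$ if there is none.

Apply Lemma 2 to $v1_{t<t_*}$, to the factor $\vartheta$ of the solution $U$, and to the matrix $L$ of (14), with $\alpha>0$ small. This gives adapted fields $w$ and $h$. Put

$$Z'(t)=Z(t)+\int_0^te^{(t-t')\Delta}\mathcal Ph\,dt',$$

and let $U'$ be the solution of (18) with noise $Z'$ and the same initial field.

We claim that $U'=U+w$ on $[0,t_*]$. For $t<t_*$ the vorticities of $U$ and $U+w$ are at most 1 in $B_1$, and they coincide outside $B_1$. The cutoff level exceeds 1, so both fields have the same factor $\vartheta$. By (29), $U+w$ solves (18) with noise $Z'$, and uniqueness proves the claim.

Thus, if $\Theta(1)<\delta_0$, then $U'(1)=U(1)$ and the deformation changes exactly as in (14). Otherwise we have no control of $U'$. We therefore accept the change only with probability

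$$\chi(Z)=\min\big\{1,\ (2-2\Theta(1)/\delta_0)_+\big\}.$$

That is, using an independent coin, we set $\tilde Z=Z'$ with probability $\chi(Z)$, and $\tilde Z=Z$ otherwise.

Let $\Theta'$ be the analogue of $\Theta$ for $U'$. If $\Theta(1)<\delta_0$, then $|\Theta'(1)-\Theta(1)|\le C\alpha$. Otherwise $\Theta'(1)\ge\Theta'(t_*)\ge\delta_0-C\alpha$. In both cases,

$$|\chi(Z')-\chi(Z)|\le C\alpha. \tag{33}$$

By (17) and (30), there is a deterministic bound

$$\int_0^1\|\mathcal Ph\|_W^2\,dt\le\Sigma:=C\kappa^{-1}\mu^{-2m-1}\alpha^2.$$

Girsanov's theorem provides a positive density $\mathcal E$ with $\mathbb E[\mathcal Ef(Z')]=\mathbb Ef(Z)$ for all bounded $f$, and with $\mathbb E\,\mathcal E^{-1}\le e^\Sigma$. Applying this to $\chi f$, we find

$$\mathbb Ef(\tilde Z)-\mathbb Ef(Z)=\mathbb E\Big[\big(\chi(Z)-\mathcal E\chi(Z')\big)f(Z')\Big].$$

By the Cauchy–Schwarz inequality and (33), the square of the right side is at most

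$$\mathbb E\big[\mathcal Ef(Z')^2\big]\;\mathbb E\,\frac{C\alpha^2+2(1-\mathcal E)^2}{\mathcal E}\le\big(C\alpha^2e^\Sigma+2(e^\Sigma-1)\big)\,\mathbb Ef(Z)^2.$$

So the law of $\tilde Z$ has a density relative to that of $Z$, and the last bracket bounds its variance. The variance bounds the relative entropy. Put $J=C_1\kappa^{-1}\mu^{-2m-1}$ with $C_1$ large, and take $\alpha=1/J$. Then $\Sigma\le1$, all the smallness conditions on $\alpha$ hold, and

$$\operatorname{Ent}(\operatorname{Law}\tilde Z\,|\operatorname{Law}Z)\le J\alpha^2=\alpha. \tag{34}$$

This is uniform in the initial field and the frame.

Now take $n$ consecutive unit intervals, starting at an integer time $j_0\ge0$, and condition on $\mathcal F_{j_0}$. The noises $Z_j$ of these intervals are independent. Choose an independent Haar frame at time $j_0$ and carry it from one interval to the next by (11). The quantity $\xi$ is then additive over the intervals. On each interval make the change just described, using the current field and frame.

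An accepted change alters neither the field nor the frame at the end of its interval. This has two consequences.

First, the value of $\xi$ computed from the noises $\tilde Z_j$ equals the original value minus $2\alpha$ times the number of accepted changes.

Second, the field and frame at time $j$ are functions of the initial frame and the earlier $\tilde Z_i$. So (34) applies to the conditional law of $\tilde Z_j$. By the chain rule, the joint law of the initial frame and all the $\tilde Z_j$ has relative entropy at most $n\alpha$.

Inequality (15) now gives

$$\mathbb E[\xi\,|\,\mathcal F_{j_0}]\ge2\alpha\sum_j\mathbb E[\chi_j\,|\,\mathcal F_{j_0}]-n\alpha,$$

where $\chi_j$ is the acceptance probability on the $j$-th interval. By Lemma 1 and (28), with $\delta$ a small multiple of $\delta_0$, we have $\mathbb E(1-\chi_j)\le C_2\mu^4$. Using (13), we conclude that for every $\mathcal F_{j_0}$-measurable $g$ with $0\le g\le1$,

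$$\mathbb E\Big[g\,\ln\frac{\sigma_s}{\sigma_{s+1}}\big(Q(j_0+n,j_0)\big)\Big]\ge\frac nJ\big(\mathbb Eg-2C_2\mu^4\big)-1. \tag{35}$$

The constants do not depend on $M$.

## 8. Removal of the cutoff

We return to the original units. In this section the constants may depend on $\nu$ and on the force.

The energy identity and the Burkholder–Davis–Gundy inequality bound $\mathbb E\sup_{[0,T]}\|u^M\|^2_{L^2}$ uniformly in $M$. The time derivative of $u^M-W$ is bounded in $H^{-3}$ by $C(1+\|u^M\|_{L^2}^2)$. Also $\mathbb E|\dot X^M|^2\le\varepsilon/\nu$. By the Arzelà–Ascoli theorem, the laws of $(u^M,X^M,W)$ are tight in $C([0,\infty);H^{-1}\times\mathbb T^3\times L^2)$. This is the topology in which limit solutions are taken. By Skorokhod's theorem we may assume almost sure convergence along the chosen sequence.

We claim that for every $t\ge0$

$$\lim_{b\to\infty}\ \limsup_{M\to\infty}\ \mathbb P\{\|u^M(t)\|_{\mathcal B^1}>b\}=0. \tag{36}$$

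Rescale as in Section 4 with a very small $\mu$, but stay in the laboratory frame. Cover the torus by $O(\ell^{-3})$ unit balls. Apply Lemma 1 to $v=u^M$ around each ball, on the time interval of length 2 ending at $t$.

The scale-invariant inequality $\|v\|_{L^6}\le C\|\nabla v\|_{L^2}$ bounds all the squared velocity norms in (24) by a multiple of the total dissipation in the torus during this interval. Its mean is at most $C\mu^4\ell^{-3}$. By (22), the probability that the condition on $\zeta$ fails in some ball is also at most $C\mu^4\ell^{-3}$. Since $\mu^4\ell^{-3}=\mu\eta^{-3}\to0$, the vorticity bound in (25) proves (36).

Bounded subsets of $\mathcal B^1(\mathbb T^3)$ are relatively compact in $C^1$. Hence, for every $t$, we have $u^M(t)\to u(t)$ in $C^1$ and $\vartheta^M(t)\to1$, both in probability. So the velocity and its gradient at the particle converge in probability. They are bounded in mean square, and therefore converge in $L^1(dt\,d\mathbb P)$ on bounded time intervals.

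Together with the energy bound, this lets us pass to the limit in both equations (7). The limit $u\in L^\infty_{\rm loc}L^2\cap L^2_{\rm loc}H^1$ solves (2) in distributions, and $\dot X=u(t,X)$. The increments of $W$ remain independent of the past. By (8) and Fatou's lemma,

$$\mathbb E|A|^2=\mathbb E\overline{|\nabla u|^2}\le\tau^{-2}. \tag{37}$$

A time shift by $t$ changes the law of $(u^M,X^M)$ by at most $t/M$ in total variation. So $(u,X)$ is stationary.

Finally, $X_t$ remains uniform and independent of $u$. For a divergence-free Sobolev field, the only law on integral curves with uniform marginals is that of its unique measure-preserving flow [23, 24]. Thus $X$ is the trajectory of a uniformly chosen particle of that flow.

## 9. The Lyapunov spectrum

**Theorem.** *Assume $\eta\le1$, (5) and (6). There are $c,C>0$, depending only on $K$ and $m$, such that every limit solution of (2) satisfies*

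$$\mathbb P\Big\{\lambda_s-\lambda_{s+1}<x\,\frac\kappa\tau\Big\}\le Cx^{4/(2m-1)}\qquad(s=1,2;\ x>0), \tag{38}$$

$$\mathbb E(\lambda_1-\lambda_3)^2\le\tau^{-2}. \tag{39}$$

*In particular, $\lambda_1>\lambda_2>\lambda_3$ almost surely. The means of $\lambda_1-\lambda_2$, $\lambda_2-\lambda_3$, $\lambda_1$ and $-\lambda_3$ all lie between $c\kappa/\tau$ and $1/\tau$.*

*Proof.* Fix $\mu\le1/4$ and use the units of Section 4. In (35), take $g$ to be a continuous function of the path $(u^M,X^M)$ on $[0,j_0]$. By Section 8, the matrices $Q$ converge in probability. The logarithm is at most $2\int|A|\,dt$, so it is uniformly integrable. Hence (35) holds for the limit solution.

Divide by $n$ and let $n\to\infty$:

$$\mathbb E\big[g\,(\lambda_s-\lambda_{s+1})\big]\ge J^{-1}\big(\mathbb Eg-2C_2\mu^4\big).$$

Since $j_0$ is arbitrary, this extends by approximation to every measurable function of the whole path with values in $[0,1]$.

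Take $g$ to be the indicator of the event $\{\lambda_s-\lambda_{s+1}<1/(2J)\}$. Then $\frac12\mathbb Eg\ge\mathbb Eg-2C_2\mu^4$, so the event has probability at most $4C_2\mu^4$. In the original units its threshold is

$$\frac1{2J\mu^2\tau}=\frac{\mu^{2m-1}}{2C_1}\,\frac\kappa\tau .$$

This gives (38) for small $x$. For the remaining $x$ it suffices to enlarge $C$.

For the upper bound, let $A_+$ be the symmetric part of $A$. The growth rate of $\ln(\sigma_1/\sigma_3)$ is at most the difference between the extreme eigenvalues of $A_+$, which is at most $\sqrt2|A_+|$. Since $\overline{\partial_iu_j\,\partial_ju_i}=0$, we have $2\,\mathbb E|A_+|^2=\mathbb E|A|^2$. Now (37), Jensen's inequality and Fatou's lemma give (39).

The statements about the means follow from (38), (39) and $\lambda_1+\lambda_2+\lambda_3=0$. ∎

### 9.1. Force independent of the viscosity

Let $D^0_k\ge0$ be any even spectrum with finitely many modes. Add an arbitrarily weak rough component:

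$$D_k=D_k^0+a\,|k|^{-3}\ln^{-8}(2+|k|),\qquad a>0.$$

The power $\varepsilon$ is finite and fixed, and (5) holds uniformly for $\eta\le1$. Since $2+|k|\le(2+1/\eta)(1+\eta|k|)$, condition (6) holds with $m=2$ and $\kappa\asymp\ln^{-8}(2+1/\eta)$. For small $\nu$, with constants depending only on the force,

$$c\,\nu^{-1/2}|\ln\nu|^{-8}\le\mathbb E(\lambda_s-\lambda_{s+1})\le C\,\nu^{-1/2}. \tag{40}$$

By (38) and (39), also $\ln\lambda_1/\ln(1/\nu)\to1/2$ in probability as $\nu\to0$.

For a fixed power law $D_k\asymp|k|^{-3-2\gamma}$ with $\gamma>0$, we can take $\kappa\asymp\eta^{2\gamma}$. The spectrum is simple, and

$$\mathbb E(\lambda_s-\lambda_{s+1})\ge c\,\nu^{(3\gamma-1)/2}.$$

So the mean gaps diverge in the inviscid limit whenever $\gamma<1/3$.

### 9.2. Randomly stirred fluid

The renormalization group theory of turbulence [25, 26] uses a power-law force with an ultraviolet cutoff at the dissipation scale. We take the cutoff to be algebraic:

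$$D_k=D\,|k|^{-y}(1+|k|/\Lambda)^{-4},\qquad0\le y\le3,\qquad\Lambda\ge2,\qquad\Lambda\eta\asymp1.$$

Conditions (5) and (6) hold with $m=4$, a fixed $K$, and $\kappa\asymp D\Lambda^{3-y}/\varepsilon$.

For $y<3$ we have $\varepsilon\asymp D\Lambda^{3-y}$. Hence, uniformly in the Reynolds number,

$$\mathbb E\lambda_1\asymp\mathbb E(\lambda_1-\lambda_2)\asymp\mathbb E(\lambda_2-\lambda_3)\asymp(\varepsilon/\nu)^{1/2}. \tag{41}$$

The same holds if this force supplies only a fixed fraction of the power and the rest is injected at large scales.

The value $y=3$ injects equal power into each octave, and it is the value used to model the Kolmogorov spectrum. Then $\varepsilon\asymp D\ln\Lambda$, and (41) holds up to one factor $\ln\Lambda$ in the lower bound.

## 10. Conclusion

We have bounded both gaps of the Lagrangian Lyapunov spectrum, from above and below, for the limit solutions of the three-dimensional Navier–Stokes equation with a force satisfying (5) and (6). The only statistical information about the velocity that enters is the energy balance (8).

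The change of variables (14) lowers the stretching and preserves the rotation. The construction (29) realizes it inside one small ball around the particle, and the identity (12) turns its cost (34) into the lower bound (38). When a fixed fraction of the power enters at the Kolmogorov scale, the result is Batchelor's law (41). For the fixed rough force of Section 9.1, it gives the exponent $1/2$ in (40).

Several questions are not settled here. The theorem concerns limit solutions, not all weak solutions, and it does not show that the exponents are non-random. It does not determine the sign of $\lambda_2$, which is linked in [2] to the direction of the energy flux. It also gives no lower bound for a force confined to large scales, where intermittency may make $\lambda_1\tau$ decrease with the Reynolds number [27].
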